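# Sieve bootstrap for cube-root estimators: a sharp lower bound on the autoregressive order

Claude

*Autonomous unpublished manuscript*

We determine when the autoregressive sieve bootstrap is consistent for a class of estimators with rate $n^{1/3}$, including Chernoff's mode and the Grenander estimator. The data form an invertible linear process with summable coefficients $\psi_j$, whose i.i.d. innovations have a smooth density and moments of all orders. For non-random orders $p\to\infty$ with $p\le n^{2/5}$, the unmodified sieve bootstrap is consistent if and only if the observations are dependent or $p/n^{1/3}\to\infty$. Hence no order in the classical range $o((n/\log n)^{1/4})$ is valid for all these processes, whereas sufficient overfitting is.

We also allow convergent sequences of filters. If $p\le n^{2/5}$ and the autoregressive truncation error is $O(n^{-1/2})$, the exact condition is $n^{2/3}(\sum_{j\ge1}\psi_j^2+p/n)\to\infty$.

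The blockwise bootstrap is inconsistent for these estimators under every process in the class, for all blocklengths $O(n^{1-\alpha})$, $\alpha>0$.

*Keywords:* autoregressive approximation; blockwise bootstrap; Chernoff distribution; Grenander estimator; linear process; order selection; residual empirical process

## 1. Introduction

Estimators with rate $n^{1/3}$ (Chernoff 1964; Prakasa Rao 1969; Kim and Pollard 1990) are standard counterexamples to the bootstrap of Efron (1979). Their limits are functionals of Brownian motion minus a parabola. Resampling from the empirical distribution adds a second Brownian motion to the parabola; see Abrevaya and Huang (2005), Léger and MacGibbon (2006), Kosorok (2008) and Sen *et al.* (2010).

The known remedies alter the procedure. The last three papers smooth the resampling distribution. Lee and Pun (2006) reduce the resample size, Cattaneo *et al.* (2020) reshape the criterion, and Tran *et al.* (2026) resample from a fitted generative model. Cube-root limits under dependence are given by Anevski and Hössjer (2006) and Seo and Otsu (2018).

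For linear processes

$$X_t=\mu+\sum_{j=0}^\infty\psi_j\varepsilon_{t-j},\qquad \psi_0=1,\tag{1.1}$$

Bühlmann (1997) proved consistency of the sieve bootstrap for smooth functions of means, using orders $p=o((n/\log n)^{1/4})$. He also showed that it can have a better rate than the blockwise bootstrap of Künsch (1989). Bickel and Bühlmann (1999) obtained a functional central limit theorem for a smoothed version, and Choi and Hall (2000) studied coverage accuracy. Kreiss *et al.* (2011) characterized validity for a class of asymptotically normal statistics through a companion process. None of these results covers cube-root estimators.

We show that the unmodified procedure can handle such estimators, and we locate the point at which it stops doing so. The marginal law of a sieve bootstrap observation is the residual distribution convolved with the law of the fitted contribution of the past. Under the assumptions of Theorem 3.2, the second factor acts as a kernel with bandwidth proportional to

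$$\eta_n=\Big(\sum_{j\ge1}\psi_j^2+\frac pn\Big)^{1/2},\tag{1.2}$$

and the bootstrap is consistent exactly when $n^{1/3}\eta_n\to\infty$.

The first term in (1.2) reflects the convolution structure that permits root-$n$ density estimation in linear processes (Schick and Wefelmeyer 2007). The second is estimation noise in the fitted coefficients. For independent data only this noise is available, which gives the lower bound $p\gg n^{1/3}$. At smaller orders the bootstrap fails although the fitted model is correct.

The main difficulty is to control the residual distribution to accuracy $o(n^{-2/3})$ when $p\asymp n^{1/3}$. Bounds that are uniform in the coefficients leave an error of at least $p/n$, which is too large; cf. Mammen (1996) for residual processes in growing dimension. We instead collapse the innovations lying in a short interval to one point. A leave-out argument shows that this barely changes the fit, and the exact positions inside the interval remain conditionally independent.

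Section 2 defines the procedures. Section 3 states the results, including the comparison with the blockwise bootstrap and the consequences for order selection. Section 4 gives examples, and Section 5 contains the proofs.

## 2. Definition of the estimators and the sieve bootstrap

Let $G_X$ be the c.d.f. of $X_t$ and $G_n$ the empirical c.d.f. of $X_1,\dots,X_n$. Fix a compact interval $\Theta$. We consider two types of estimators $T(G_n)$.

**Type I.** For distinct $a_1,\dots,a_k$ and constants $c_0,\dots,c_k$, put

$$M(\theta;H)=\sum_{i=1}^kc_iH(\theta+a_i)-c_0\theta,\qquad\theta\in\Theta.\tag{2.1}$$

Then $T(H)$ is a measurably chosen point at which $M(\cdot;H)$ is within $1/n$ of its supremum. The criterion $H(\theta+a)-H(\theta-a)$ gives Chernoff's mode. The criterion $H(\theta)-c_0\theta$ estimates the point at which a decreasing density crosses the level $c_0$.

**Type II.** For a given interior point $\theta_0$ of $\Theta$, $T(H)$ is the left derivative at $\theta_0$ of the least concave majorant of $H$ on $\Theta$. This gives the estimator of Grenander (1956).

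Let $\hat\Phi(z)=\sum_{j=0}^p\hat\phi_jz^j$, $\hat\phi_0=1$, be the Yule–Walker polynomial based on

$$\hat R(l)=n^{-1}\sum_{t=1}^{n-l}(X_t-\bar X)(X_{t+l}-\bar X).$$

Write $1/\hat\Phi(z)=\sum_j\hat\psi_jz^j$, and let $B$ be the back-shift operator. The centred residuals are $\tilde\varepsilon_t=\hat\Phi(B)X_t-\hat c$, $p<t\le n$, where $\hat c$ makes their sum zero. Their empirical c.d.f. is $\hat F$. The sieve bootstrap of Bühlmann (1997) generates

$$X_t^*=\bar X+\sum_{j\ge0}\hat\psi_j\varepsilon^*_{t-j},\qquad\varepsilon_t^*\ \text{i.i.d.}\sim\hat F.$$

Let $G^*$ be the conditional c.d.f. of $X_t^*$ and $G_n^*$ the empirical c.d.f. of $X_1^*,\dots,X_n^*$. As in Bühlmann's Theorem 3.3, we centre at the parameter of the bootstrap population. The bootstrap is called *consistent* if

$$\sup_x\Big|\mathbb P^*[n^{1/3}\{T(G_n^*)-T(G^*)\}\le x]-\mathbb P[n^{1/3}\{T(G_n)-T(G_X)\}\le x]\Big|=o_P(1).\tag{2.2}$$

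## 3. Main results

### 3.1. Assumptions

Write $\Psi(z)=\sum_j\psi_jz^j$ and $\Phi(z)=1/\Psi(z)=\sum_j\phi_jz^j$.

**Assumption A1.** *Model (1.1) holds with $\varepsilon_t$ i.i.d. $\sim F$, $\mathrm E\varepsilon_t=0$, $\mathrm E\varepsilon_t^2=\sigma^2$ and $\mathrm E\varepsilon_t^4<\infty$. The law $F$ has a density $f\in C^2(\mathbb R)$ with $f''$ bounded and integrable.*

**Assumption A1′.** *A1 holds and all moments of $F$ are finite.*

**Assumption A2.** *The filter $\Psi$ may depend on $n$. Its coefficients converge in $\ell_1$ to those of a filter $\Psi_\infty$ without zeros in $|z|\le1$.*

The law $F$ and the mean $\mu$ do not depend on $n$. We call the process *fixed* if $\Psi=\Psi_\infty$. Let $G$ and $g$ be the marginal c.d.f. and density under $\Psi_\infty$.

**Assumption B.** *The order, which may depend on the data, satisfies $0\le p\le n^{2/5}$ and $\sum_{j>p}|\phi_j|=o_P(1)$.*

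**Assumption B′.** *The order is non-random, $0\le p\le n^{2/5}$, and $\sum_{j>p}|\phi_j|=O(n^{-1/2})$.*

For type II we use (2.1) with $k=1$, $a_1=0$, $c_1=1$ and $c_0=g(\theta_0)$.

**Assumption C.** *$M(\cdot;G)$ has the unique maximizer $\theta_0$, which is interior to $\Theta$, and $\kappa=-M''(\theta_0;G)/2>0$.*

For type II this holds if $g$ is non-increasing on $\Theta$ and $g'(\theta_0)<0$. Put $\tau^2=\sum_{i=1}^kc_i^2g(\theta_0+a_i)$. This is positive under C, because $g'$ vanishes wherever $g$ does.

### 3.2. Bootstrapping cube-root estimators

Any fixed amount of dependence is enough for consistency.

**Theorem 3.1.** *Assume A1, A2, B and C, with $\Psi_\infty\not\equiv1$. If $\Psi_\infty-1$ has only one non-zero coefficient, assume also that $p\le n^{3/10}$. Then the sieve bootstrap is consistent.*

The next theorem gives the exact boundary.

**Theorem 3.2.** *Assume A1′, A2, B′ and C. The sieve bootstrap is consistent if and only if*

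$$n^{2/3}\Big(\sum_{j\ge1}\psi_j^2+\frac pn\Big)\to\infty.$$

**Corollary 3.3.** *Assume A1′, and let $p\to\infty$ be non-random with $p\le n^{2/5}$.*

(i) *For a fixed process satisfying A2 and C, the sieve bootstrap is consistent if and only if $\Psi\not\equiv1$ or $p/n^{1/3}\to\infty$.*

(ii) *If $p/n^{1/3}\to\infty$, then (2.2) holds uniformly over any $\ell_1$-compact set of filters that satisfy A2 and C and have $\sum_jj^{3/2}|\phi_j|$ uniformly bounded.*

*Remark.* The restriction $p\le n^{2/5}$ comes from the proof. We do not claim failure above it.

### 3.3. Comparison with the blockwise bootstrap

Künsch's procedure joins $n/\ell$ blocks drawn independently from the $n-\ell+1$ observed blocks of length $\ell$. We take $n/\ell$ to be an integer. For this procedure $G^*$ means $\mathrm E^*G_n^*$.

**Theorem 3.4.** *Let a fixed process satisfy A1′, A2 and C, and let $\ell=O(n^{1-\alpha})$ be non-random, with $\alpha>0$. Then the blockwise bootstrap is not consistent, whether it is centred at $T(G^*)$ or at $T(G_n)$.*

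For dependent data, the advantage of the sieve is therefore one of validity, and not only one of rate as for the mean.

### 3.4. Choice of the order $p$

Choosing among small orders from the data does not avoid the lower bound.

**Theorem 3.5.** *Assume A1′ and C, with $\Psi\equiv1$, and let $\alpha>0$. For every data-dependent order $p\le n^{1/3-\alpha}$, the sieve bootstrap is not consistent.*

Consider the AIC over $0\le p\le10\log_{10}n$, as in the simulations of Bühlmann (1997). For a fixed process, any fixed order with prediction variance above $\sigma^2$ is beaten by a larger fixed order with probability tending to one. Thus B holds. Under A1′, A2 and C, Theorems 3.1 and 3.5 show that this bootstrap is consistent exactly when the observations are dependent. An order such as $\lfloor n^{2/5}\rfloor$ covers the independent case too.

## 4. Examples

Let the innovations be Gaussian. Then C holds for Chernoff's mode if $\mu$ is interior to $\Theta$, and for the Grenander estimator if $\Theta\subset[\mu,\infty)$.

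(E1) *A fixed causal and invertible ARMA process other than white noise.* The sieve bootstrap with the AIC order is consistent. The blockwise bootstrap of Theorem 3.4 is not.

(E2) *White noise.* With $p=\lfloor n^\alpha\rfloor$, $0\le\alpha\le2/5$, the sieve bootstrap is consistent exactly when $\alpha>1/3$.

(E3) *AR(1) with coefficient $n^{-\beta}$, $\beta>0$.* For the same orders, consistency holds exactly when $\beta<1/3$ or $\alpha>1/3$. For $1/3\le\beta<1/2$, the first sample autocorrelation detects the dependence with probability tending to one, yet the correctly specified AR(1) bootstrap fails.

## 5. Structure of the residuals and proofs

By translation we take $\mu=0$. We identify c.d.f.s with measures and use half-open intervals $I$ of length $|I|$. The positive constants $c,C$ may change from line to line. Put

$$N=n-p,\qquad m=\lceil n^{2/5}\log^2n\rceil,\qquad b_t=\tilde\varepsilon_t-\varepsilon_t.$$

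Assumption A1 implies that $f$ and $f'$ are bounded and that $|\mathrm Ee^{is\varepsilon_0}|\le Cs^{-2}$.

We write $Y\prec a$ if $\mathbb P(|Y|>n^\epsilon a)=O(n^{-K})$ for all $\epsilon,K>0$, uniformly in the indices involved. Polynomially many such bounds hold simultaneously. For the martingale inequalities of Burkholder and Rosenthal and the martingale central limit theorem, see Hall and Heyde (1980).

For a function $A$, define its local version by

$$\mathcal V_{\theta,v}A(u)=(n/v)^{1/2}\sum_{i=1}^kc_i\{A(\theta+a_i+vu)-A(\theta+a_i)\},\qquad\mathcal V_\theta=\mathcal V_{\theta,n^{-1/3}}.$$

Let $\|z\|_w=\sup_u|z(u)|/(1+u^2)$, and let $W$ be standard two-sided Brownian motion. By $Z_n\rightsquigarrow\tau W$ we mean weak convergence in the uniform metric on compact intervals, together with

$$\lim_{L\to\infty}\limsup_n\mathbb P\Big[\sup_{|u|>L}|Z_n(u)|/u^2>\epsilon\Big]=0\qquad(\epsilon>0).\tag{5.1}$$

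**Lemma 5.1.** *Let $A_n$ be random and $B_n$ non-random non-decreasing functions such that, for $|I|\ge n^{-0.67}$,*

$$B_n(I)\le C|I|,\qquad\|n(A_n-B_n)(I)\|_4\le C\{(n|I|)^{1/2}+n^{0.6}|I|\}.\tag{5.2}$$

*If $n^{-1/3}\le v\le n^{-0.32}$, then $\mathcal V_{\theta_n,v}(A_n-B_n)$ is asymptotically equicontinuous on compact intervals and satisfies (5.1). It suffices to have (5.2) for endpoints in the grids $\theta_n+a_i+n^{-0.67}\mathbb Z$.*

*Proof.* Treat each summand $Z$ of the local process separately. On its grid,

$$\|Z(u)-Z(u')\|_4\le C(|u-u'|^{1/2}+|u-u'|).$$

Dyadic chaining gives equicontinuity and $\mathrm E\max_{|u|\le L}|Z(u)|\le CL$ for $L\ge1$. Monotonicity extends both statements off the grid at a cost $C(n/v)^{1/2}n^{-0.67}=o(1)$. Summing over dyadic $L$ gives (5.1). □

### 5.1. Autoregressive approximation

For $r=(r_0,\dots,r_p)$ put

$$\Gamma(r)=[r_{|i-j|}]_{i,j=1}^p,\qquad\gamma(r)=(r_1,\dots,r_p)^{\mathrm T},\qquad y(r)=-\Gamma(r)^{-1}\gamma(r).$$

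Let $R$ and $\hat R$ be the vectors of true and sample autocovariances, so that $\hat\phi=y(\hat R)$.

We use the following result of Baxter (1963). For a positive spectral density with summable Fourier coefficients, the inverses of the Toeplitz matrices are bounded on $\ell_1$, uniformly in the dimension.

By perturbation, $\Gamma(r)^{-1}$ is then uniformly bounded for $r$ in an $\ell_1$-ball of fixed radius about the limiting autocovariances. By symmetry and interpolation it is also bounded on $\ell_\infty$ and $\ell_2$. Moreover,

$$y(r+v)-y(r)=-\Gamma(r+v)^{-1}\{\gamma(v)+\Gamma(v)y(r)\}.\tag{5.3}$$

Hence on this ball $y$ is Lipschitz in each of $\ell_1,\ell_2,\ell_\infty$, and its second derivative is bounded in $\ell_1$, uniformly in $p$. The infinite Yule–Walker equations give $\|y(R)-\phi\|_1\le C\sum_{j>p}|\phi_j|$.

**Lemma 5.2.** *Under A1, A2 and B, we have $\|\hat\psi-\psi\|_1=o_P(1)$ and $N^{-1}\sum_tb_t^4=o_P(1)$. With probability tending to one, $|\hat\psi_j|\le C\exp(-cjn^{-2/5})$ for all $j$.*

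*Proof.* We have $\|\hat R(l)-R(l)\|_2\le Cn^{-1/2}$ for $l\le n^{2/5}$. Thus $\|\hat R-R\|_1=O_P(n^{-0.1})$ and $\|\hat\phi-\phi\|_1=o_P(1)$. Continuity of inversion in the algebra $\ell_1$ gives the first claim. Next,

$$b_t=d_t-\hat c,\qquad d_t=(\hat\Phi-\Phi)(B)X_t,\qquad\hat c=N^{-1}\sum_t(\varepsilon_t+d_t),\tag{5.4}$$

and Minkowski's inequality gives the second claim.

Finally, $|\hat\Phi|\ge c$ on the unit disc and $|\hat\Phi'|\le Cn^{2/5}$ on $|z|\le1+n^{-2/5}$. So $1/\hat\Phi$ is bounded on $|z|\le1+cn^{-2/5}$, and Cauchy's estimate applies. □

In particular, $\hat F$ and $G^*$ converge uniformly to $F$ and $G$ in probability, and the first four moments of $\hat F$ converge.

Under B′, apply the last argument to $\sum_{j\le p}\phi_jz^j$, whose inverse is within $O(n^{-1/2})$ of $\Psi$ in $\ell_1$. Under A1′ we also have $\hat R(l)-R(l)\prec n^{-1/2}$. Under both assumptions, therefore,

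$$\sum_{j>m}|\psi_j|=O(n^{-1/2}),\qquad\|\hat\phi-\phi\|_\infty\prec n^{-1/2},\qquad\hat c\prec n^{-1/2}.\tag{5.5}$$

**Lemma 5.3.** *Put $\hat\eta^2=\sum_{j\ge1}\hat\psi_j^2$. Under A1′, A2 and B′,*

$$\hat\eta=(1+o_P(1))\eta_n+O_P(n^{-1/2}).$$

*Proof.* If $\Psi_\infty\not\equiv1$, use Lemma 5.2. Otherwise put $e_l=(n\sigma^2)^{-1}\sum_{t=1}^n\varepsilon_t\varepsilon_{t-l}$ for $1\le l\le p$, and $e_l=0$ for other $l$.

Since $\Psi\to1$ in $\ell_1$, we have $\|\hat R(l)-R(l)-\sigma^2e_l\|_2=o(n^{-1/2})$ uniformly in $1\le l\le p$. Also $\Gamma(\hat R)-\sigma^2I$ tends to zero in operator norm, and $\|y(R)\|_1\to0$. By (5.3) and the identity $1/\hat\Phi-\Psi=-(\hat\Phi-\Phi)\Psi/\hat\Phi$,

$$\|\hat\psi-\psi-e\|_2=o_P((p/n)^{1/2})+O_P(n^{-1/2}).$$

The variables $n^{1/2}e_l$ are uncorrelated with variance one. Their fourth joint cumulants are uniformly $O(1/n)$, because each product involved is independent of all but a bounded number of the others. Hence

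$$\sum_le_l^2=p/n+O_P(p^{1/2}/n),\qquad\sum_l\psi_le_l=O_P(\eta_nn^{-1/2}).$$

The claim follows. □

### 5.2. Properties of the residual distribution

We begin with a bound that is uniform in the coefficients. Put $\bar F(x)=N^{-1}\sum_tF(x-b_t)$ and $\bar U=\hat F-\bar F$. The first three derivatives of $\bar F$ obey the same bounds as those of $F$. By Lemma 5.2, $\bar F'\to f$ uniformly in probability.

**Lemma 5.4.** *Assume A1, A2 and B. Let $p\le\bar p$ for a non-random $\bar p\in[1,n^{2/5}]$, and put $\rho=(\bar p\log n/n)^{1/2}$. With probability tending to one, for all intervals $I$ and all $|s|\le n^2$,*

$$|\bar U(I)|\le C(\rho|I|^{1/2}+\rho^2),\qquad\Big|\int e^{isx}\,d\bar U(x)\Big|\le C\rho.$$

*Proof.* Replace the order, the coefficients and $\hat c$ by non-random values. Then $b_t$ is predictable, so $N\bar U(I)$ and $N\int e^{isx}d\bar U$ are martingales with bounded increments. Their predictable variations are at most $Cn|I|$ and $Cn$. The inequality of Freedman (1975) gives the stated bounds with failure probability $O(n^{-K\bar p})$, where $K$ is arbitrarily large if $C$ is.

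Take a union bound over the order and over a grid of mesh $n^{-10}$ in $[-n^2,n^2]$ for the coefficients, $\hat c$, $s$ and the endpoints. There are $\exp\{O(\bar p\log n)\}$ choices.

With probability tending to one, $\|\hat\phi\|_1+|\hat c|\le C$ and $\max_{1\le t\le n}(|X_t|+|\varepsilon_t|)\le n$. Rounding to the grid then costs $O(1/n)$. For the first bound, this follows by enclosing $I$ between two grid intervals and using the boundedness of $f$. □

Near the critical order we need more. Fix $x\in\mathbb R$ and put

$$\delta=n^{-0.28},\qquad J=[x-\delta,x+\delta].$$

Let $\varepsilon_t^0=\mathrm E(\varepsilon_0\mid\varepsilon_0\in J)$ if $\varepsilon_t\in J$, and $\varepsilon_t^0=\varepsilon_t$ otherwise. A superscript $0$ marks quantities computed from $\{\varepsilon_t^0\}$ with the same filter. They are measurable with respect to $\mathcal G=\sigma(\varepsilon_t^0:t\in\mathbb Z)$.

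Given $\mathcal G$, the variables $\xi_t=\varepsilon_t-\varepsilon_t^0$ are independent and centred. They satisfy $|\xi_t|\le2\delta1_J(\varepsilon_t^0)$.

**Lemma 5.5.** *Under A1′, A2 and B′, uniformly in $x$ and $p<t\le n$,*

$$b_t\prec(p/n)^{1/2}+n^{-0.4}\le2n^{-0.3},\qquad b_t-b_t^0\prec n^{-0.68}.$$

*The same holds if a fixed number of disjoint windows are collapsed, each to its own conditional mean.*

*Proof.* The argument does not depend on the number of windows. Fix $t$. A prime marks quantities computed after replacing $(\varepsilon_s,\varepsilon_s^0)$, $t-2m\le s\le t$, by independent copies. We claim that

$$\begin{aligned}
&\|\hat R-\hat R^0\|_2\prec n^{-0.72},\qquad\|\hat R-\hat R^0\|_1\prec n^{-0.52},\\
&\|\hat R-\hat R'\|_1+\|\hat R^0-\hat R^{0\prime}\|_1\prec n^{-0.4},\\
&\|\hat R-\hat R^0-\hat R'+\hat R^{0\prime}\|_1\prec n^{-0.68}.
\end{aligned}\tag{5.6}$$

Expand a coordinate of any of these differences bilinearly, with the summable weights $\psi_i\psi_j$. Each resulting sum of lagged products splits into two sums of independent terms. Suppose the products have size $\prec a$ and the expected number of non-zero ones is $O(L)$, with $L\ge1$. The inequalities of Rosenthal and Minkowski then show that the centred coordinate is $\prec aL^{1/2}/n$. The corrections for the sample mean obey the same bound.

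In the three lines of (5.6) we may take $(a,L)=(\delta,n\delta)$, $(1,m)$ and $(\delta,m)$. The coordinate bounds are $n^{-0.92}$, $n^{-0.8}$ and $n^{-1.08}$. In the last two lines the expectations vanish. In the first, the expectation is $\sigma^{-2}\mathrm E\xi_0^2\,\mathrm E\hat R$, whose $\ell_1$-norm is $O(\delta^3)=O(n^{-0.84})$. Since $p\le n^{0.4}$, this proves (5.6).

Put $\Delta=\hat\phi-\hat\phi^0$. The derivative bounds for $y$ give

$$\|\hat\phi-\hat\phi'\|_1\prec n^{-0.4},\qquad\|\Delta'\|_2\prec n^{-0.72},\qquad\|\Delta-\Delta'\|_1\prec n^{-0.68}+n^{-0.52}n^{-0.4}.$$

Let $v\in\mathbb R^p$ be independent of $\varepsilon_{t-2m},\dots,\varepsilon_t$. Truncating $\Psi$ at lag $m$ and using (5.5), we get

$$\sum_jv_jX_{t-j}\prec\|v\|_2+n^{-1/2}\|v\|_1\le2\|v\|_2.$$

Apply this to $v=(\hat\phi_j'-\phi_j)_{j\le p}$ and to $v=\Delta'$. Then remove the primes, using the $\ell_1$-bounds and $\max_{1\le s\le n}|X_s|\prec1$. This gives

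$$d_t\prec(p/n)^{1/2}+n^{-0.4},\qquad\sum_j\Delta_jX_{t-j}\prec n^{-0.68}.$$

The remaining part of $d_t-d_t^0$ is

$$\sum_i\psi_i\sum_j(\hat\phi_j^0-\phi_j)\xi_{t-i-j}.$$

Terms with $i>m$ or $j>p$ contribute $\prec\delta n^{-1/2}$. For each $i\le m$, the number of indices $j\le p$ with $\varepsilon^0_{t-i-j}\in J$ is $\prec n^{0.4}\delta$. Also $\|\hat\phi^0-\phi\|_\infty\prec n^{-1/2}$. Hoeffding's inequality given $\mathcal G$ therefore shows that the sum over $j\le p$ is

$$\prec\delta n^{-1/2}(n^{0.4}\delta)^{1/2}=n^{-0.72}.$$

Finally, use (5.4) and $N^{-1}\sum_t\xi_t\prec\delta n^{-1/2}$. □

**Lemma 5.6.** *Assume A1′, A2, B′ and C, and put $U=\hat F-F$.*

(i) *Simultaneously for all intervals,*

$$|U(I)|\prec(|I|/n)^{1/2}+n^{-0.36}|I|+n^{-0.68}.\tag{5.7}$$

(ii) *If $\Psi_\infty\equiv1$ and $n^{-1/3}\le v\le n^{-0.32}$, then $\mathcal V_{\theta_0,v}U\rightsquigarrow\tau W$.*

*Proof.* (i) Let $S=\{p<t\le n:\varepsilon_t\in J\}$, $\nu=NF(J)$ and $I\subset[x-\delta/2,x+\delta/2]$. By Lemma 5.5 we may assume that all $|b_t|$ and $|b_t^0|$ are below $\delta/4$. Only indices in $S$ then contribute to $\hat F(I)$. Define

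$$A(I)=N^{-1}\sum_{t\in S}1_I(\varepsilon_t+b_t^0),\qquad\pi(I)=\mathrm E\{A(I)\mid\mathcal G\}=\nu^{-1}\sum_{t\in S}F(I-b_t^0),$$

with $\pi=0$ if $\nu=0$. We first show that

$$\pi(I)-F(I)\prec n^{-0.36}|I|+n^{-1}.\tag{5.8}$$

Since $f\ge0$ and $f''$ is bounded, $|f'|\le Cf^{1/2}$ and $f^{1/2}$ is Lipschitz.

Suppose $f(x)\le n^{-0.4}$. Then $f\le Cn^{-0.4}$ on $J$. Now (5.8) follows from $|S|\prec\nu+1$ and $F(I-b_t^0)\le\min\{F(J),Cn^{-0.4}|I|\}$.

Suppose $f(x)>n^{-0.4}$. Then $f\asymp f(x)$ on $J$, $\nu\asymp n\delta f(x)$ and $|S|-\nu\prec\nu^{1/2}$. For $1\le j\le p$, Rosenthal's inequality gives

$$\sum_{t\in S}X_{t-j}=\sum_t\{1_J(\varepsilon_t)-F(J)\}X_{t-j}+F(J)\sum_tX_{t-j}\prec\nu^{1/2}.$$

By (5.4), (5.5), B′ and Lemma 5.5, it follows that $\sum_{t\in S}b_t^0\prec\nu^{1/2}$. Inserting the expansion $F(I-b)=F(I)-b\int_If'+O(b^2|I|)$, we obtain

$$\pi(I)-F(I)\prec|I|\{f(x)^{1/2}\nu^{-1/2}+n^{-0.6}\}.$$

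This proves (5.8), because $(n\delta)^{-1/2}=n^{-0.36}$.

Given $\mathcal G$, the summands of $A(I)$ are independent. Bernstein's inequality gives $A(I)-\pi(I)\prec(|I|/n)^{1/2}+n^{-1}$. By Lemma 5.5, $\hat F(I)$ lies between the values of $A$ on $I$ shrunk and enlarged by $n^{-0.68+\epsilon}$. Thus

$$\hat F(I)-A(I)\prec n^{-0.68}.\tag{5.9}$$

This proves (5.7) for $|I|\le\delta$. A polynomial grid of centres and endpoints in $[-n,n]$ makes the bounds simultaneous; the mass outside this range is negligible. Longer intervals are split into pieces of length between $\delta/2$ and $\delta$.

(ii) Collapse the $k$ windows centred at the points $\theta_0+a_i$. The range $|u|>n^{0.01}$ is negligible in $\|\cdot\|_w$ by (5.7). On the remaining range, (5.8) and (5.9) allow us to replace $U$ by $A-\pi$ in each window.

Given $\mathcal G$, $N(A-\pi)(I)$ is a centred sum of independent indicators. With probability tending to one, $\pi(I)\le C|I|$ for all $|I|\ge n^{-0.67}$. Lemma 5.1 therefore applies conditionally.

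Take disjoint intervals of length $uv$ at distance $O(v)$ from the points $\theta_0+a_i$. For each, $\pi(I)/v\to uf(\theta_0+a_i)$. Where this limit is positive, the individual success probabilities are $O(v/\delta)=o(1)$. Lindeberg's theorem gives independent normal limits with variances $uf(\theta_0+a_i)$. Since $f=g$, the claim follows. □

### 5.3. Properties of the sieve bootstrap sample

The next proof separates a martingale from its compensator, as in Wu and Mielniczuk (2002).

**Lemma 5.7.** *Assume A1, A2 and C.*

(i) *For every $\theta_n\to\theta_0$, we have $\mathcal V_{\theta_n}(G_n-G_X)\rightsquigarrow\tau W$.*

(ii) *Assume also B and that, with probability tending to one,*

$$G^*(I)\le C|I|\qquad\text{for all }|I|\ge n^{-0.67}.\tag{5.10}$$

*Then there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that, along every sequence of outcomes in $\Omega_n$ and for every $\theta_n\to\theta_0$,*

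$$\mathcal V_{\theta_n}(G_n^*-G^*)\rightsquigarrow\tau W\qquad\text{under }\mathbb P^*.\tag{5.11}$$

*Proof.* We prove (ii). Choose $\Omega_n$ so that (5.10) and Lemma 5.4 with $\bar p=n^{2/5}$ hold on it. Require also that the conclusions and consequences of Lemma 5.2, and $\bar X\to0$, hold uniformly on $\Omega_n$.

Truncating $\hat\psi$ at lag $m$ moves every $X_t^*$ by at most $1/n$ and preserves (5.10). By monotonicity and the equicontinuity shown below, it suffices to treat the truncated process. Write it as $X_t^*=\varepsilon_t^*+Y_t$. Then $n(G_n^*-G^*)(I)=S_1+S_2+S_3$, where

$$S_1=\sum_t\{1_I(X_t^*)-\hat F(I-Y_t)\},$$

and $S_2$ and $S_3$ are the centred sums of $\bar F(I-Y_t)$ and $\bar U(I-Y_t)$. Let $|I|\ge n^{-0.67}$.

The function $\bar F(I-\cdot)$ has Lipschitz constant $C|I|$. The martingale projection of $\bar F(I-Y_t)$ at time $t-j$ therefore has $L_4$-norm at most $C|I||\hat\psi_j|$. Burkholder's inequality gives $\|S_2\|_4\le Cn^{1/2}|I|$.

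By $m$-dependence and Lemma 5.4, uniformly in $I$,

$$\|S_3\|_4\le C(nm)^{1/2}(\rho|I|^{1/2}+\rho^2)=o((n|I|)^{1/2}).$$

The martingale $S_1$ has bounded increments and predictable variation at most $nG^*(I)+S_2+S_3$. Rosenthal's inequality gives $\|S_1\|_4\le C(n|I|)^{1/2}$. Thus (5.2) holds.

Now take disjoint intervals of length $un^{-1/3}$ shrinking to points $\theta_0+a_i$. After division by $n^{1/3}$, the sums $S_2$ and $S_3$ are negligible. Uniformly in $y$,

$$n^{1/3}\hat F(I-y)=uf(\theta_0+a_i-y)+o(1).$$

Hence $n^{1/3}G^*(I)\to ug(\theta_0+a_i)$. The predictable variation of $n^{-1/3}S_1$ has the same limit, and the predictable covariations for disjoint intervals are $O(n^{-1/3})$. The martingale central limit theorem completes the proof of (ii).

For (i), repeat the argument with $\hat F=\bar F=F$. Then $S_3=0$ and no truncation is needed. □

Given (5.11), consistency depends only on the shape of $G^*$. Call a sequence $\tilde G$ *smooth* if $\sup|\tilde G-G|=o_P(1)$ and $\sup|\tilde G'''|=O_P(1)$. By interpolation, its first two derivatives then converge uniformly in probability. Call it *accurate* if, in addition, $\sup|\tilde G'-g|=o_P(n^{-1/3})$.

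**Lemma 5.8.** *Assume A1, A2 and C. Consider any bootstrap that satisfies (5.11), and write $G^*=\tilde G+A$.*

(i) *It is consistent if $\tilde G$ is smooth and $\sup_\theta\|\mathcal V_\theta A\|_w=o_P(1)$.*

(ii) *It is consistent if $\tilde G$ is accurate and $\|\mathcal V_{\theta_0}A\|_w=o_P(1)$.*

(iii) *It is not consistent if $\tilde G$ is accurate and*

$$\mathcal V_{\theta_0}A(u)=\int\{V_n(u-y)-V_n(-y)\}\,dQ_n(y).$$

*Here $V_n\rightsquigarrow\tau W$, and the random probability measures $Q_n$ have mean $o_P(1)$ and, with probability tending to one, second moment at most a constant $C_0$.*

*Parts (ii) and (iii) need (5.11) only for $\theta_n=\theta_0$.*

*Proof.* Let $\Lambda(z)$ be a near-maximizer of $z$ for type I, and the left slope at zero of its least concave majorant for type II. We use the following continuity property. Suppose that $z_n\to z$ locally uniformly, on intervals exhausting $\mathbb R$, and that $z_n(u)\le C-cu^2$. Suppose also that $z$ is continuous, has a unique maximizer, and has a majorant differentiable at zero. Then $\Lambda(z_n)\to\Lambda(z)$.

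For type I this is immediate. For type II, the slopes at zero are the minimizers of the convex function $\lambda\mapsto\sup_u\{z_n(u)-\lambda u\}$, and these functions converge pointwise.

Almost every path of $\tau W(u)-\kappa u^2$ has the required properties (Prakasa Rao 1969; Kim and Pollard 1990). Denote the law of its image under $\Lambda$ by $\mathcal L_\kappa$. By Brownian scaling, $\mathcal L_\kappa$ is Chernoff's distribution with scale $(\tau/\kappa)^{2/3}$ for type I and $2(\tau^2\kappa)^{1/3}$ for type II. It is continuous, and $\mathcal L_{2\kappa}\ne\mathcal L_\kappa$.

In case (i), let $\theta_n$ maximize $M(\cdot;\tilde G)$ for type I. For type II, take $\theta_n=\theta_0$ and replace $c_0$ by $\tilde G'(\theta_0)$. In cases (ii) and (iii), take $\theta_n=\theta_0$ and keep $c_0$. Put

$$P_n(u)=n^{2/3}\{M(\theta_n+n^{-1/3}u;\tilde G)-M(\theta_n;\tilde G)\}.$$

By C and Taylor's formula, $P_n(u)\to-\kappa u^2$ locally uniformly in probability. With probability tending to one, $P_n(u)\le1-2cu^2$ on $n^{1/3}(\Theta-\theta_n)$. With $D_n=P_n+\mathcal V_{\theta_n}A$,

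$$n^{1/3}\{T(G_n^*)-T(G^*)\}=\Lambda\big(D_n+\mathcal V_{\theta_n}(G_n^*-G^*)\big)-\Lambda(D_n).\tag{5.12}$$

In cases (i) and (ii), the conditional law of (5.12) therefore converges to $\mathcal L_\kappa$ in probability. The same argument with $\tilde G=G_X$, $A=0$ and Lemma 5.7(i) shows that the sampling law converges to $\mathcal L_\kappa$. This proves (i) and (ii).

For (iii), put $z_L(u)=-\kappa\min(u^2,L^2)$. This function belongs to the Cameron–Martin space of $W$. Also, $W$ is a Gaussian element of the separable space of continuous functions that are $o(u^2)$ at infinity, with norm $\|\cdot\|_w$. Every ball about $z_L$ thus has positive probability under $\tau W$. Together with (5.1), this gives

$$\liminf_n\mathbb P(\|V_n-z_L\|_w<1/L)>0\qquad(L=1,2,\dots).$$

Suppose that the bootstrap is consistent. For each $L$ we can then choose $n_L>n_{L-1}$ and an outcome in $\Omega_{n_L}$ at which $\|V_n-z_L\|_w$, the error in (2.2) and the $o_P(1)$ terms in the hypotheses are all below $1/L$. We may also require $\sup|\tilde G''-g'|<1/L$ and $\int y^2dQ_n\le C_0$.

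Along this sequence, replacing $V_n$ by $z_L$ changes $\mathcal V_{\theta_0}A$ by at most $C/L$ in $\|\cdot\|_w$. Moreover,

$$\int\{z_L(u-y)-z_L(-y)\}\,dQ_n(y)$$

is at most $\kappa C_0$, and it converges to $-\kappa u^2$ locally uniformly. Indeed, without truncation the integral equals $-\kappa u^2+2\kappa u\int y\,dQ_n$, and for bounded $u$ the truncation error is $O(1/L)$.

Hence $D_n(u)\to-2\kappa u^2$ locally uniformly and $D_n(u)\le C-cu^2$. By (5.12), the bootstrap law tends to $\mathcal L_{2\kappa}$ along the chosen sequence. It also tends to $\mathcal L_\kappa$, a contradiction. □

### 5.4. Proofs of main results

*Proof of Theorem 3.1.* Choose $d$ lags, including zero, at which $\Psi_\infty$ has non-zero coefficients. Take $d=3$ and $\bar p=n^{2/5}$ if possible, and otherwise $d=2$ and $\bar p=n^{3/10}$.

The law $G^*$ is the convolution of the $d$ corresponding rescaled copies of $\hat F$ with another probability measure. Insert $\hat F=\bar F+\bar U$ in each copy. Let $A$ be the term in which all $d$ factors are copies of $\bar U$.

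Every term of $\tilde G=G^*-A$ contains a copy of $\bar F$ whose scale is bounded away from zero. So $\tilde G$ has three bounded derivatives, with probability tending to one. By Lemma 5.4, the Fourier transform $\hat A$ of $dA$ satisfies $|\hat A(s)|\le C\min(\rho^d,|s|)$ for $|s|\le n$. Esseen's smoothing inequality gives

$$\sup|A|\le\frac1\pi\int_{-n}^n\frac{|\hat A(s)|}{|s|}\,ds+\frac Cn\le C\rho^d\log n+\frac Cn=o(n^{-0.69}).$$

Thus $\tilde G$ is smooth, (5.10) holds, and $\sup_\theta\|\mathcal V_\theta A\|_w=o_P(1)$. Apply Lemmas 5.7(ii) and 5.8(i). □

*Proof of Theorem 3.2.* Let $H$ be the conditional law of $X_t^*-\varepsilon_t^*$. Then $G^*=\tilde G+A$, with

$$\tilde G=F*H,\qquad A=U*H.$$

By (5.7), $\hat F(I)\le C|I|$ for $|I|\ge n^{-0.67}$. Hence (5.10) and (5.11) hold.

The sequence $\tilde G$ is smooth. If $\eta_n\le n^{-0.32}$, then $G=F$, and Taylor's formula gives $\sup|\tilde G'-f|=O_P(|\bar X|+\hat\eta^2)$. In that case $\tilde G$ is accurate, by Lemma 5.3.

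*Necessity.* Suppose that $n^{1/3}\eta_n$ is bounded along a subsequence. Let $Q_n$ be the law of $n^{1/3}Y$ for $Y\sim H$, and put $V_n=\mathcal V_{\theta_0}U$. Lemmas 5.3 and 5.6(ii) verify the hypotheses of Lemma 5.8(iii) along this subsequence. The bootstrap is not consistent.

*Sufficiency.* Let $\lambda=n^{1/3}\eta_n\to\infty$, so that $\hat\eta/\eta_n\to1$ in probability. The following bounds hold with probability tending to one.

We first show that $H$ acts as a kernel of width $\eta_n$. With $\rho=n^{-0.3}(\log n)^{1/2}$, the characteristic function $\hat\varphi$ of $\hat F$ satisfies

$$|\hat\varphi(s)|\le\max\{(1+cs^2)^{-1},C\rho\},\qquad|s|\le n^2.$$

Near zero this follows from Taylor's formula. Elsewhere it follows from $|\hat\varphi(s)|\le|\mathrm Ee^{is\varepsilon_0}|+C\rho$, a consequence of Lemma 5.4. Since $\prod_{j\ge1}(1+c\hat\psi_j^2s^2)\ge1+c\hat\eta^2s^2$, we obtain

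$$\Big|\int e^{isy}dH(y)\Big|\le(1+c\hat\eta^2s^2)^{-1}+C\rho,\qquad|s|\le n.\tag{5.13}$$

Take a rapidly decreasing probability density whose Fourier transform is supported in $[-1,1]$. Let $H_1$ be the convolution of $H$ with this density at scale $n^{-0.4}$. By (5.7), $\sup|U*H-U*H_1|\prec n^{-0.68}$. We may therefore replace $A$ by $A_1=U*H_1$.

Let $h$ be the density of $Y/\eta_n$ for $Y\sim H_1$. Its tenth moment is bounded, by Lemma 5.5 and Rosenthal's inequality. Plancherel's theorem and (5.13) give

$$\|h(\cdot+z)-h\|_2\le C(|z|+n^{-0.09}).$$

Put $\omega(z)=\int(1+y^2)|h(y+z)-h(y)|\,dy$. For $|z|\le1$, splitting the integral at $|y|=L$ bounds it by $CL^{5/2}(|z|+n^{-0.09})+CL^{-8}$. Choose $L=(|z|+n^{-0.09})^{-1/10}$. For $|z|>1$, use the second moment of $h$. This gives

$$\omega(z)\le C(|z|+n^{-0.09})^{3/4}\quad(|z|\le1),\qquad\omega(z)\le Cz^2\quad(|z|>1).\tag{5.14}$$

By passing to subsequences, it suffices to consider two cases.

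*Case 1: $\eta_n\le n^{-0.32}$.* Put $V=\mathcal V_{\theta_0,\eta_n}U$. Then $\|V\|_w=O_P(1)$ by Lemma 5.6(ii). A change of variables gives

$$\mathcal V_{\theta_0}A_1(u)=\lambda^{1/2}\int V(-y)\{h(y+u/\lambda)-h(y)\}\,dy.$$

By (5.14),

$$\|\mathcal V_{\theta_0}A_1\|_w\le C\|V\|_w(\lambda^{-1/4}+\lambda^{1/2}n^{-0.06}).$$

This is $o_P(1)$, because $\lambda\to\infty$ and $\lambda\le n^{0.014}$. Lemma 5.8(ii) applies.

*Case 2: $\eta_n>n^{-0.32}$.* Let $K$ be the uniform law on $[0,v]$, with $v=n^{-0.33}$. By (5.14), $H_1-H_1*K$ has total variation at most $Cn^{-0.0075}$. By (5.7), $U*K$ is Lipschitz with constant at most $\sup_{|I|=v}|U(I)|/v\prec n^{-0.335}$. Write

$$A_1=(U*K)*H_1+U*(H_1-H_1*K).$$

Using (5.7) for the second term, we obtain, simultaneously in $\theta$ and $u$,

$$|\mathcal V_\theta A_1(u)|\prec n^{1/3-0.335}|u|+n^{-0.0075}(1+|u|).$$

Both exponents are negative, so Lemma 5.8(i) applies. □

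*Proof of Corollary 3.3.* (i) For $\Psi\equiv1$, use Theorem 3.2. If $\Psi-1$ has at least two non-zero coefficients, use Theorem 3.1. If it has exactly one, the $\phi_j$ decay geometrically. Theorem 3.1 then covers the $n$ with $p\le n^{3/10}$, and Theorem 3.2 covers the others.

(ii) Every sequence of filters in the set has a convergent subsequence. Along it B′ holds, since $p^{-3/2}=o(n^{-1/2})$. Apply Theorem 3.2. □

*Proof of Theorem 3.4.* Here $G^*(x)=n^{-1}\sum_tw_t1_{[X_t\le x]}$, with non-random weights satisfying

$$0\le w_t\le2,\qquad\sum_tw_t=n,\qquad\sum_t(w_t-1)^2=O(\ell).$$

The proof of Lemma 5.7(i) applies with these weights and gives $\mathcal V_{\theta_0}(G^*-G)\rightsquigarrow\tau W$. With the weights $w_t-1$, the same decomposition gives pointwise variances tending to zero. Tightness then yields

$$\|\mathcal V_{\theta_0}(G^*-G_n)\|_w=o_P(1).\tag{5.15}$$

We next verify (5.11) at $\theta_0$. Put $K=n/\ell$. Let $I$ be a union of at most two intervals with $|I|\ge n^{-0.67}$, and put $\lambda=\ell|I|$. Decompose the block counts as

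$$\sum_{t=s+1}^{s+\ell}\{1_I(X_t)-G(I)\}=M_s+r_s,$$

where $M_s$ is the martingale part. Its predictable variation satisfies $v_s\le C\lambda$. As for $S_2$ in Lemma 5.7, $r_s\prec\ell^{1/2}|I|$.

Given the innovations up to time $s$, the $q$th absolute moment of $M_s$ is at most $C_q(\lambda^{q/2}+\lambda)$, for $q\ge2$. The variables $M_s^2-v_s$ are martingale differences along each residue class modulo $\ell$. A second use of Rosenthal's inequality gives

$$\max_sM_s^2\prec1+\lambda,\qquad\ell^{-1}\sum_s(M_s^2-v_s)\prec n|I|\{K^{-1/2}+(n|I|)^{-1/2}\}.\tag{5.16}$$

The factor in braces is polynomially small. For a randomly drawn block, it follows that

$$K\mathrm E^*M_s^2\le Cn|I|,\qquad K\mathrm E^*M_s^4=o((n|I|)^2).$$

With probability tending to one, these bounds and $G^*(I)\le C|I|$ hold for all grid intervals in $[-n,n]$, a range containing all the data. The $r_s$ contribute at most $n^{0.6}|I|$ to the $L_4$-norm of the centred bootstrap count. Thus (5.2) holds conditionally.

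Now let $I$ consist of intervals with endpoints $\theta_0+a_i+un^{-1/3}$, for rational $u$. As in Lemma 5.7(i),

$$n^{-2/3}\ell^{-1}\sum_sv_s=n^{1/3}G(I)+o_P(1).$$

Centring at the bootstrap mean changes the variance by $K^{-1}\{n(G^*-G)(I)\}^2=o_P(n^{2/3})$. So (5.16) and polarization identify the limiting covariances, and the fourth-moment bound gives Lyapunov's condition. A diagonal choice of $\Omega_n$ over the rational endpoints proves (5.11) at $\theta_0$.

Apply Lemma 5.8(iii) with $\tilde G=G$ and $Q_n$ the point mass at zero. For the centring at $T(G_n)$, include (5.15) among the terms made small in the proof of that lemma. The two centrings then differ by $o(n^{-1/3})$ along the chosen sequence, and the same contradiction results. □

*Proof of Theorem 3.5.* For $\Psi\equiv1$, every non-random order $p\le n^{1/3-\alpha}$ satisfies B′. The $\prec$-bounds of Sections 5.1 and 5.2 hold for all these orders simultaneously, and hence for the selected order. In particular, (5.7), (5.10) and (5.11) hold, and $\hat\eta=o_P(n^{-1/3})$.

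In the proof of Lemma 5.6, compare $A(I)$ with $N^{-1}\sum_{t>p}1_I(\varepsilon_t)$. Both conditional means satisfy (5.8). The indicators differ only if $\varepsilon_t$ lies within $\max_s|b_s^0|$ of an endpoint of $I$. Bernstein's inequality given $\mathcal G$ and (5.9) therefore give, for $|I|\le\delta$,

$$\hat F(I)-G_n(I)\prec n^{-0.36}|I|+n^{-0.68}+n^{-1/2}\{(p/n)^{1/2}+n^{-0.4}\}^{1/2}.$$

Here we also used that the first $p$ observations contribute $\prec(p|I|+1)/n$. The last term is polynomially smaller than $n^{-2/3}$, uniformly in $p\le n^{1/3-\alpha}$.

Splitting longer intervals as before gives $\|\mathcal V_{\theta_0}(\hat F-G_n)\|_w=o_P(1)$ for the selected order. By Lemma 5.7(i), $\mathcal V_{\theta_0}U\rightsquigarrow\tau W$. Lemma 5.8(iii) now applies as in the necessity part of Theorem 3.2. □

## References

Abrevaya, J. and Huang, J. (2005) On the bootstrap of the maximum score estimator. *Econometrica*, **73**, 1175–1204.

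Anevski, D. and Hössjer, O. (2006) A general asymptotic scheme for inference under order restrictions. *Ann. Statist.*, **34**, 1874–1930.

Baxter, G. (1963) A norm inequality for a "finite-section" Wiener–Hopf equation. *Illinois J. Math.*, **7**, 97–103.

Bickel, P.J. and Bühlmann, P. (1999) A new mixing notion and functional central limit theorems for a sieve bootstrap in time series. *Bernoulli*, **5**, 413–446.

Bühlmann, P. (1997) Sieve bootstrap for time series. *Bernoulli*, **3**, 123–148.

Cattaneo, M.D., Jansson, M. and Nagasawa, K. (2020) Bootstrap-based inference for cube root asymptotics. *Econometrica*, **88**, 2203–2219.

Chernoff, H. (1964) Estimation of the mode. *Ann. Inst. Statist. Math.*, **16**, 31–41.

Choi, E. and Hall, P. (2000) Bootstrap confidence regions computed from autoregressions of arbitrary order. *J. Roy. Statist. Soc. Ser. B*, **62**, 461–477.

Efron, B. (1979) Bootstrap methods: another look at the jackknife. *Ann. Statist.*, **7**, 1–26.

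Freedman, D.A. (1975) On tail probabilities for martingales. *Ann. Probab.*, **3**, 100–118.

Grenander, U. (1956) On the theory of mortality measurement, Part II. *Skand. Aktuarietidskr.*, **39**, 125–153.

Hall, P. and Heyde, C.C. (1980) *Martingale Limit Theory and Its Application*. New York: Academic Press.

Kim, J. and Pollard, D. (1990) Cube root asymptotics. *Ann. Statist.*, **18**, 191–219.

Kosorok, M.R. (2008) Bootstrapping the Grenander estimator. *IMS Collections*, **1**, 282–292.

Kreiss, J.-P., Paparoditis, E. and Politis, D.N. (2011) On the range of validity of the autoregressive sieve bootstrap. *Ann. Statist.*, **39**, 2103–2130.

Künsch, H.R. (1989) The jackknife and the bootstrap for general stationary observations. *Ann. Statist.*, **17**, 1217–1241.

Lee, S.M.S. and Pun, M.C. (2006) On m out of n bootstrapping for nonstandard M-estimation with nuisance parameters. *J. Amer. Statist. Assoc.*, **101**, 1185–1197.

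Léger, C. and MacGibbon, B. (2006) On the bootstrap in cube root asymptotics. *Canad. J. Statist.*, **34**, 29–44.

Mammen, E. (1996) Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, **24**, 307–335.

Prakasa Rao, B.L.S. (1969) Estimation of a unimodal density. *Sankhyā Ser. A*, **31**, 23–36.

Schick, A. and Wefelmeyer, W. (2007) Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.*, **35**, 815–843.

Sen, B., Banerjee, M. and Woodroofe, M. (2010) Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.*, **38**, 1953–1977.

Seo, M.H. and Otsu, T. (2018) Local M-estimation with discontinuous criterion for dependent and limited observations. *Ann. Statist.*, **46**, 344–369.

Tran, L., Ye, T., Ding, P. and Han, F. (2026) Generative modeling for the bootstrap. arXiv:2602.17052.

Wu, W.B. and Mielniczuk, J. (2002) Kernel density estimation for linear processes. *Ann. Statist.*, **30**, 1441–1459.
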